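# Stochastic Extragradient with Random Switching & Anchoring: Tight Rates for Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

For unconstrained convex-concave finite sums, the best known guarantee for a shuffling-based stochastic extragradient (SEG) method is the $\tilde O(K^{-1/3})$ bound of Chae, Yun and Kim for SEG-FFA. It controls the squared gradient norm at the best of $K$ epochs, and it needs Lipschitz Hessians and a variance condition. We show that this exponent is tight for SEG-FFA, and we develop a faster method. In each epoch, the method switches from descent-ascent steps to extragradient steps at a uniformly random time. Combined with anchoring, it attains the *last-iterate* rate $O(K^{-2}+n^{-2/3}K^{-4/3})$ on sums of $n$ smooth components, with neither extra assumption. A matching lower bound covers same-sample SEG with arbitrary permutations, epoch-wise stepsize schedules and convex anchoring rules. For star-monotone problems, we improve the rate to $O(K^{-1}+n^{-1/3}K^{-2/3})$.

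## 1 Introduction

Many learning tasks with two competing players lead to the problem
$$\min_x\max_y\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y).\tag{1}$$
In practice one shuffles the components and sweeps through them, moving the iterate after each one. This is delicate when $f$ is convex-concave but the $f_i$ need not be. Chae, Yun and Kim [5] showed that same-sample SEG can then diverge under uniform sampling, random reshuffling and flip-flop shuffling.

Their remedy, SEG-FFA, runs a permutation forwards and backwards and then averages the two ends of the epoch. Its squared gradient norm at the best iterate is $O(\log^2K/K^{1/3})$ [5, Theorem 5.4]. The January 2027 survey [9, Table 1] still lists this rate as the state of the art, and notes that no gain from $n$ has been shown. The proof matches Taylor expansions, so it needs Lipschitz Hessians. It also needs a global variance bound, and relaxing these two assumptions is left open in [5]. We therefore ask:

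> ***How fast can shuffling and anchoring make SEG converge on convex-concave finite sums, and is smoothness of the components enough to reach that rate?***

### 1.1 Our Contributions

We answer both parts. Table 1 summarizes the rates.

- SEG-FFA cannot beat $K^{-1/3}$ with any schedule of stepsizes at most $1/L$ (Theorem 4.1).
- We introduce *random switching*, which cancels the second-order bias of reshuffling without differentiating the gradients (Proposition 5.1).
- The resulting method, SEG-RSA, has rate $O(K^{-1}+(nK^2)^{-1/3})$ on star-monotone problems (Theorem 5.3).
- **Main result.** A version with a moving anchor, SEG-RSA+, has last-iterate rate $O(K^{-2}+(nK^2)^{-2/3})$ on monotone problems (Theorem 5.4).
- This rate is optimal in all problem parameters among anchored shuffling methods, provided that $K\ge n$ or that the stepsizes are at most $1/(nL)$ (Theorem 5.7).

**Table 1.** Bounds on the expected squared gradient norm after $K$ passes, showing only $n$ and $K$.

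| Method | Star-monotone | Monotone | Monotone lower bound |
|---|---|---|---|
| Independent samples, $O(1)$ per step | $\tilde O((nK)^{-1/2})$ [1, 18] | $O((nK)^{-1})$ [12, 13] | – |
| SEG-FFA† | $\tilde O(K^{-1/3})$ [5] | $\tilde O(K^{-1/3})$ [5] | $\Omega(K^{-1/3})$ (Thm. 4.1) |
| **SEG-RSA / SEG-RSA+** | $O(K^{-1}+(nK^2)^{-1/3})$ | $O(K^{-2}+(nK^2)^{-2/3})$ | matching (Thm. 5.7) |

† The upper bounds need Lipschitz Hessians and a variance condition.

## 2 Related Works

**Shuffling for minimax problems.** Under strong monotonicity, reshuffled stochastic gradient descent-ascent (SGDA) and SEG have rate $\tilde O(1/(nK^2))$ [8, 10]. With Lipschitz Hessians, SEG-FFA has rate $\tilde O(1/(nK^4))$ [5], which we do not improve.

For monotone problems, [9] also records an oracle bound $\tilde O(n+L/\varepsilon+n^2/\varepsilon^3)$ obtained by regularization; see [15]. Theorem 5.4 reaches gradient norm $\varepsilon$ with $O(n/\varepsilon+\sqrt n/\varepsilon^{3/2})$ calls.

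The closest precursor of our method is [5, Appendix I.2]. It observes, without a convergence proof, that anchored reshuffling with a halved extrapolation stepsize matches extragradient to second order in expectation. A random extrapolation length is used in [14] for a different purpose, namely to remove discretization bias.

**Other oracle models.** With $T$ independent samples, the known rates are $\tilde O(1/T)$ and $O(1/T)$ for monotone problems [7, 12, 13], and $\tilde O(T^{-1/2})$ for star-monotone ones [1, 18]. For $T=nK$, our bounds are smaller when $K\gg n$ and larger when $K\ll n$.

Methods that compute full gradients, including finite-sum variance reduction, are faster than ours [3, 20, 21]. As in [5], they lie outside the model studied here. Theorem 5.7 shows that shuffling and anchoring cannot close this gap.

**Anchoring and proof techniques.** Periodic averaging with an earlier iterate is the Lookahead scheme [6, 19], and averaging with a fixed point goes back to Halpern [11]. Our moving anchor implements the recursive regularization of Allen-Zhu [2], which Chen and Luo [7] brought to minimax problems. Coupling nearby permutations is an idea of Nagaraj et al. [17].

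The scale $(nK^2)^{-1/3}$ is known to be tight for the objective gap of reshuffled SGD in convex minimization [4, 16]. That lower bound concerns constant stepsizes and uniformly random permutations. Ours holds for every run, including adaptively chosen ones.

## 3 Notations and Problem Settings

Write $z=(x,y)\in\mathbb R^d$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1n\sum_iF_i$. Our upper bounds hold for any operators satisfying the following assumptions.

**Assumption 3.1 (Smoothness).** Every $F_i$ is $L$-Lipschitz.

**Assumption 3.2 (Star-monotonicity).** There is a point $z^*$ with $Fz^*=0$ and $\langle Fz,z-z^*\rangle\ge0$ for all $z$.

We call $F$ *monotone* if $\langle Fz-Fw,z-w\rangle\ge0$ for all $z,w$. If $f$ is convex-concave and has a saddle point, then $F$ is monotone and Assumption 3.2 holds. We never assume that the individual $F_i$ are monotone.

Let $g(z):=(\frac1n\sum_i\|F_iz\|^2)^{1/2}$. This function is $L$-Lipschitz, and $\|Fz\|\le g(z)$. Given the initial point $z^0$, fix $D>0$ and $\sigma\ge0$ with
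$$\|z^0-z^*\|\le D,\qquad g(z^*)\le\sigma.$$
Since $\sigma$ concerns a single point, this is not a variance assumption. Set
$$\nu:=1+\frac{\sigma}{LD},\qquad \Gamma_K:=\frac1K+\Big(\frac{\nu^2}{nK^2}\Big)^{1/3},\qquad \gamma:=\frac1{64L}.$$
For a random vector $X$, let $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

A *pass* from $z_0$ along a permutation $\tau$ consists of the steps
$$w_i=z_{i-1}-\alpha_iF_{\tau(i)}z_{i-1},\qquad z_i=z_{i-1}-\beta F_{\tau(i)}w_i,\qquad i=1,\dots,n.\tag{2}$$
An epoch of our methods is one pass.

## 4 Flip-Flop Anchoring Is Not Enough

The $k$-th epoch of SEG-FFA makes two passes, along a permutation and its reverse, with $\beta=\eta_k$ and $\alpha_i=\eta_k/2$. It returns the midpoint of its initial and final points. We first show that no sharper analysis can improve its exponent.

**Theorem 4.1.** Let $n=3$, $K\ge1$ and $L,D>0$. There is a problem (1) with bilinear $f$ and $\|z^0-z^*\|=D$ such that:

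- each $F_i$ is $L$-Lipschitz and has an $O(L/D)$-Lipschitz Jacobian;
- $\|F_iz-Fz\|=O(LD)$ for all $i$ and $z$;
- every run of SEG-FFA with stepsizes $\eta_k\in[0,1/L]$ has epoch iterates satisfying
$$\min_{k\le K}\|Fz^k\|^2=\Omega(L^2D^2K^{-1/3}).$$

This problem meets the assumptions of [5] with constants independent of $K$. The proof, in Appendix E.1, exhibits a third-order error that outweighs the second-order contraction of an epoch.

## 5 SEG-RSA: SEG with Random Switching and Anchoring

### 5.1 Design Principle: Matching the Query Distributions

#### 5.1.1 Random Switching

To first order in the stepsize $\eta$, the iterate after using a set $A$ of components is $z_0-\eta\sum_{j\in A}F_jz_0$. An SGDA step evaluates $F_j$ at such a point with $j\notin A$. An SEG step evaluates it at such a point with $j\in A$. In both cases, different components are evaluated at differently distributed points, so the monotonicity of their sum cannot be used directly. We mix the two kinds of step to make these distributions agree.

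A **switching epoch** with stepsize $\eta$ draws a uniform permutation $\tau$ and an independent uniform $J\in\{0,\dots,n\}$. It then runs (2) with
$$\beta=\eta,\qquad\alpha_i=\xi_i\eta,\qquad\xi_i:=\mathbf 1\{i>J\}.\tag{3}$$
Thus $\Pr(\xi_i=1)=i/(n+1)$. For a set $A$ of size $t$, the probability that the update with $F_j$ is evaluated at the point labelled $A$ is
$$\frac{t!\,(n-t-1)!}{n!}\cdot\frac{n-t}{n+1}\quad(j\notin A),\qquad\qquad\frac{(t-1)!\,(n-t)!}{n!}\cdot\frac{t}{n+1}\quad(j\in A).$$
Both numbers equal $t!\,(n-t)!/(n+1)!$, whatever $j$ is. The next proposition makes this motivation rigorous.

**Proposition 5.1.** Suppose that Assumption 3.1 holds and $h:=\eta nL\le1/64$. Run a switching epoch from $z_0$. Define the auxiliary path $u_0=z_0$, $u_i=u_{i-1}-\eta F_{\tau(i)}u_{i-1}$. Then
$$\Big\|\mathbb Ez_n-z_0+\frac{\eta n}{n+1}\sum_{t=0}^n\mathbb EFu_t\Big\|\le4\eta h^2g(z_0).$$

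Up to a third-order error, the mean update involves only the full operator $F$.

#### 5.1.2 Designing SEG-RSA

Averaging after every epoch gives a contraction that vanishes quadratically with the stepsize. We instead average whenever the stepsizes have added up to the constant $\gamma$.

A **round** from $z$ runs $m$ consecutive switching epochs, each with fresh randomness and with $\eta=\gamma/(nm)$. If they end at $z'$, the round returns
$$\mathsf T_m(z):=\tfrac12(z+z').$$
**SEG-RSA** is the iteration $z^{k+1}=\mathsf T_{m_k}(z^k)$. Every inner step still uses one component and moves the iterate. The next inequality says that a round behaves like an extragradient step of constant length.

**Proposition 5.2.** Suppose that Assumption 3.1 holds. Let $p\in\mathbb R^d$ and $\mu\in[0,L]$ satisfy $\langle Fu-Fp,u-p\rangle\ge\mu\|u-p\|^2$ for all $u$. Then, for all $z$ and $m\ge1$,
$$\begin{aligned}\mathbb E\Big\|\mathsf T_m(z)-p+\frac\gamma2Fp\Big\|^2\le{}&\Big(1-\frac{\gamma\mu}2\Big)\|z-p\|^2-\frac{\gamma^2}{16}\|Fz-Fp\|^2+2\gamma^2\|Fp\|^2\\&+\frac{\gamma^2}{nm^2}\big(g(p)^2+L^2\|z-p\|^2\big).\end{aligned}$$

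Both propositions are proved in Appendix C.

For monotone problems we add a moving anchor. **SEG-RSA+** with $S$ stages uses the parameters
$$\lambda_s=2^{s-S-13},\qquad m_s=\Big\lceil\frac{2^{3s/4}\nu}{\sqrt{n\lambda_0}}\Big\rceil,\tag{4}$$
and starts from $\hat z_0=a_0=z^0$. Stage $s=0,\dots,S-1$ begins at $\hat z_s$ and repeats
$$z\leftarrow\frac{\mathsf T_{m_s}(z)+\lambda_sa_s}{1+\lambda_s}\tag{5}$$
exactly $6/\lambda_s$ times. The result is $\hat z_{s+1}$, and the next anchor is $a_{s+1}=(a_s+\hat z_{s+1})/2$.

### 5.2 Convergence Analysis of SEG-RSA

The first theorem applies to every problem covered by [5, Theorem 5.4].

**Theorem 5.3.** Suppose that Assumptions 3.1 and 3.2 hold, and let $K\ge1$.

(i) Run SEG-RSA with $m_k=m:=\lceil(\nu^2K/n)^{1/3}\rceil$, and let $R=\lceil K/m\rceil$. Computing $z^0,\dots,z^{R-1}$ takes at most $K$ epochs, and
$$\frac1R\sum_{k<R}\mathbb E\|Fz^k\|^2=O(L^2D^2\,\Gamma_K).$$

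(ii) Run SEG-RSA with $m_k=\lceil\sqrt{(k+1)/n}\,\log(k+2)\rceil$, which does not depend on $K$, $D$ or $\sigma$. If $z^0,\dots,z^{R-1}$ are the iterates available after $K$ epochs, then
$$\frac1R\sum_{k<R}\mathbb E\|Fz^k\|^2=O\bigg((L^2D^2+\sigma^2)\Big[\frac1K+\Big(\frac{\log^2(K+2)}{nK^2}\Big)^{1/3}\Big]\bigg).$$

Under monotonicity, the moving anchor squares the rate and gives a bound at the last iterate.

**Theorem 5.4 (Main theorem).** Suppose that Assumption 3.1 holds and that $F$ is monotone with a zero $z^*$. Given $K\ge1$, let $S\ge0$ be the largest number of stages for which SEG-RSA+ uses at most $K$ epochs. Then
$$\mathbb E\|F\hat z_S\|^2=O(L^2D^2\,\Gamma_K^2)=O\bigg(\frac{L^2D^2}{K^2}+\Big(\frac{LD\,(\sigma+LD)^2}{nK^2}\Big)^{2/3}\bigg).$$

If $D$ and $\sigma$ are unknown, one may use $\nu=2$ in (4). This amounts to enlarging one of them until $\sigma=LD$. The bound is then $O\big((L^2D^2+\sigma^2)(K^{-2}+(nK^2)^{-2/3})\big)$.

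Proposition 5.2 also covers strongly monotone problems.

**Corollary 5.5.** Suppose that Assumption 3.1 holds, $Fz^*=0$, and $\langle Fz,z-z^*\rangle\ge\mu\|z-z^*\|^2$ for all $z$, where $\mu>0$. Let $\kappa=L/\mu$. If $m_k=m\ge\sqrt{\kappa/n}$, then SEG-RSA satisfies
$$\mathbb E\|z^R-z^*\|^2\le e^{-R/(256\kappa)}D^2+\frac{\sigma^2}{16L\mu nm^2}.$$

Taking $R=\lceil256\kappa\log(nK^2)\rceil$ and $m=\lfloor K/R\rfloor$ gives $\frac{D^2}{nK^2}+\tilde O\big(\frac{L\sigma^2}{\mu^3nK^2}\big)$ once $K=\tilde\Omega(\kappa+\kappa^{3/2}/\sqrt n)$. The bound for reshuffled SGDA [8] has a noise term larger by a factor $\kappa$ and needs $K\gtrsim\kappa^2$; see [9, Table 1]. All three results are proved in Appendix D.

### 5.3 Optimality of the Rate

**Definition 5.6.** An *anchored shuffling method* makes $K$ passes of the form (2). Let $\mathcal H_k$ be the convex hull of $z^0$ and the end points of the first $k$ passes.

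- Pass $k$ starts anywhere in $\mathcal H_{k-1}$.
- It uses any permutation, one update stepsize $\beta_k\in[0,1/L]$, and any extrapolation stepsizes $\alpha_{k,i}\in[0,1/L]$.
- The output $\hat z$ is any point of $\mathcal H_K$.

All choices may be random and may use full knowledge of the problem.

Within this stepsize range, the class contains reshuffled SGDA and SEG, SEG-FFA, and both of our methods.

**Theorem 5.7.** Let $n\ge4$, $K\ge1$, $L,D>0$ and $\sigma\ge0$. There is a convex-concave problem (1) satisfying Assumption 3.1, $\|z^0-z^*\|\le D$ and $g(z^*)\le\sigma$, with the following property. If $K\ge n/\nu^2$, then every run of every anchored shuffling method satisfies
$$\|F\hat z\|^2=\Omega\big(L^2D^2\min\{1,\Gamma_K^2\}\big).$$
For smaller $K$, the same holds for every run with all $\beta_k\le1/(nL)$. The problem has $O(L/D)$-Lipschitz Hessians and satisfies $\|F_iz-Fz\|=O(\sigma+LD)$ everywhere.

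The bound $L^2D^2$ is attained by $z^0$ itself, so Theorems 5.4 and 5.7 match up to an absolute constant. Moreover, restoring the two extra assumptions of [5] would not allow a better rate. The proof is in Appendix E.2.

## 6 Conclusion

For $K\ge n\ge4$ and fixed $L,D,\sigma$, the optimal rate of anchored shuffling methods on monotone finite sums is $\Theta(n^{-2/3}K^{-4/3})$. Smooth components suffice to attain it.

Our absolute constants are large, and we make no claim about practical performance. We do not know whether the star-monotone exponent $2/3$ is optimal. We also leave open what stepsizes above $1/(nL)$ can achieve when $K\ll n$.

## A Pseudocode of the Algorithms

```
Round(z, m):
    η ← 1/(64 L n m);  v ← z
    repeat m times:
        draw a uniform permutation τ and a uniform J in {0,…,n}
        for i = 1,…,n:
            w ← v − η F_τ(i) v  if i > J,  otherwise  w ← v
            v ← v − η F_τ(i) w
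    return (z + v)/2

SEG-RSA:   z ← z⁰
           for k = 0,1,…:  z ← Round(z, m_k)

SEG-RSA+:  z ← z⁰;  a ← z⁰
           for s = 0,…,S−1:
               repeat 6/λ_s times:  z ← (Round(z, m_s) + λ_s a)/(1 + λ_s)
               a ← (a + z)/2
```

## B Useful Lemmata

The first lemma is a weak form of [16, Lemma 1].

**Lemma B.1.** For fixed $z$ and uniform $\tau$, let $W_t=\sum_{i\le t}(F_{\tau(i)}z-Fz)$. Then $W_n=0$, $\mathbb EW_t=0$ and $\mathbb E\|W_t\|^2\le n\,g(z)^2$.

*Proof.* Each summand has mean zero and second moment $V\le g(z)^2$. Since $W_n=0$, symmetry shows that two distinct summands have expected inner product $-V/(n-1)\le0$. ∎

Let $P_j:=I-\eta F_j$. A *word* is a composition of maps $P_j$ with distinct indices. The identity counts as a word.

**Lemma B.2.** Let $h=\eta nL\le1/64$ and let $\Phi$ be a word. Then:

(a) $\Phi-I$ is $1.1h$-Lipschitz;

(b) $\|\Phi z_0-z_0\|\le1.1\,\eta n\,g(z_0)$;

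(c) $\|F_j\Phi z_0\|\le\|F_jz_0\|+0.1\,g(z_0)$ for every $j$.

*Proof.* Suppose that $\Psi-I$ is $c$-Lipschitz. Then $P_j\Psi-I=(\Psi-I)-\eta F_j\Psi$ is $c'$-Lipschitz, where $1+c'=(1+\eta L)(1+c)$. As $e^h-1\le1.1h$, this gives (a).

For (b), iterate $\|P_ju-z_0\|\le(1+\eta L)\|u-z_0\|+\eta\|F_jz_0\|$, and use $\sum_j\|F_jz_0\|\le n\,g(z_0)$ and $e^h\le1.1$. Part (c) follows from (b), because $1.1h\le0.1$. ∎

**Lemma B.3.** Let $A$ be monotone with $Ap=0$. If $Ap'+\lambda(p'-z)=0$ for some $\lambda>0$, then
$$\|z-p'\|^2+\|p'-p\|^2\le\|z-p\|^2.$$

*Proof.* Monotonicity gives $\langle z-p',p'-p\rangle\ge0$. Now expand $\|(z-p')+(p'-p)\|^2$. ∎

## C Within-Epoch Error Analysis

### C.1 Proof of Proposition 5.1

Write $g=g(z_0)$, and write $u_t(\tau)$ when the permutation matters.

**Step 1: moving one index.** Fix $1\le s\le t\le n$. Obtain $\tau'$ from $\tau$ by moving the entry $j=\tau(s)$ to position $t$ and shifting the entries in positions $s+1,\dots,t$ one place to the left. Then $\tau'$ is also uniform.

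Put $v=u_{s-1}$ and $\Phi=P_{\tau(t)}\cdots P_{\tau(s+1)}$. We have
$$u_t(\tau)-u_t(\tau')=\Phi P_jv-P_j\Phi v=\big[(\Phi-I)P_jv-(\Phi-I)v\big]+\eta\big[F_j\Phi v-F_jv\big].$$
Both $v$ and $\Phi v$ are images of $z_0$ under words. By Lemma B.2, the right side has norm at most
$$1.1h\eta\,(\|F_jz_0\|+0.1g)+2.2h\eta g.$$
Since $\mathbb E\|F_{\tau(s)}z_0\|\le g$, the expectation of this bound is at most $4h\eta g$. Because $\tau'(t)=\tau(s)$ and $\tau'$ is uniform,
$$\|\mathbb EF_{\tau(s)}u_t-\mathbb EF_{\tau(t)}u_t\|\le4Lh\eta g\qquad(s\le t).\tag{6}$$

**Step 2: recovering the full operator.** For $s>t$, exchanging positions $s$ and $t+1$ leaves $u_t$ unchanged. Hence $\mathbb EF_{\tau(s)}u_t=\mathbb EF_{\tau(t+1)}u_t$. Together with $nF=\sum_sF_{\tau(s)}$ and (6), this gives
$$n\,\mathbb EFu_t=t\,\mathbb EF_{\tau(t)}u_t+(n-t)\,\mathbb EF_{\tau(t+1)}u_t+e_t,\qquad\|e_t\|\le4tLh\eta g.$$
Terms with coefficient zero are omitted.

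Sum over $t=0,\dots,n$ and divide by $n+1$. The term $\mathbb EF_{\tau(i)}u_i$ receives weight $i/(n+1)=\Pr(\xi_i=1)$. The term $\mathbb EF_{\tau(i)}u_{i-1}$ receives weight $(n+1-i)/(n+1)=\Pr(\xi_i=0)$. As $J$ is independent of $\tau$,
$$\Big\|\frac n{n+1}\sum_{t=0}^n\mathbb EFu_t-\sum_{i=1}^n\mathbb EF_{\tau(i)}u_{i-1+\xi_i}\Big\|\le2h^2g.\tag{7}$$

**Step 3: returning to the actual path.** The map $I-\xi_i\eta F_{\tau(i)}$ sends $z_{i-1}$ to $w_i$ and $u_{i-1}$ to $u_{i-1+\xi_i}$. Therefore
$$\|w_i-u_{i-1+\xi_i}\|\le(1+\eta L)\|z_{i-1}-u_{i-1}\|.$$
It follows that
$$\begin{aligned}\|z_i-u_i\|&\le\|z_{i-1}-u_{i-1}\|+\eta L\|w_i-u_{i-1}\|\\&\le(1+2\eta L)\|z_{i-1}-u_{i-1}\|+\eta^2L\|F_{\tau(i)}u_{i-1}\|.\end{aligned}$$
Lemma B.2(c) gives $\sum_i\|F_{\tau(i)}u_{i-1}\|\le1.1ng$. Unrolling the recursion yields
$$\|w_i-u_{i-1+\xi_i}\|\le1.1e^{2h}h\eta g\le2h\eta g.$$
So replacing each $u_{i-1+\xi_i}$ by $w_i$ in (7) costs at most another $2h^2g$. The proposition follows from $z_n-z_0=-\eta\sum_iF_{\tau(i)}w_i$. ∎

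### C.2 Proof of Proposition 5.2

Let $\theta=\gamma L=1/64$, so that $h=\eta nL=\theta/m$. Put
$$g=g(z),\quad B=\eta\sqrt n\,g,\quad b=\gamma(Fz-Fp),\quad q=\gamma Fp,\quad r=\|z-p\|.$$
Index the epochs of the round by $\ell=0,\dots,m-1$. Denote their points by $z_t^\ell,w_i^\ell,u_t^\ell$, where $u_0^\ell=z_0^\ell$. Let $\Delta$ be the largest value of $\|v-z\|_{\rm rms}$ over all these points $v$. It is finite because the sample space is finite.

**Step 1: displacement within the round.** Let $v$ be $z_t^\ell$ or $u_t^\ell$. Then $v-z$ is $-\eta$ times a sum of $\ell n+t\le mn$ component evaluations at points of the round. Replace all their arguments by $z$. Each completed epoch contributes exactly $nFz$ to the sum, so
$$v-z=-\eta(\ell n+t)Fz-\eta W_t^\ell+\rho_v,\qquad\|\rho_v\|_{\rm rms}\le\eta mnL\Delta=\theta\Delta.\tag{8}$$
Here $W_t^\ell$ is the sum in Lemma B.1 at the point $z$, for the permutation of epoch $\ell$.

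Formula (8) also holds for $v=w_i^\ell$ with $t=i-1+\xi_i^\ell$, and this $t$ is independent of the permutation. Lemma B.1 now gives $\Delta\le\gamma\|Fz\|+B+\theta\Delta$, that is,
$$\Delta\le\frac{\gamma\|Fz\|+B}{1-\theta}\le\frac{\|b\|+\|q\|+B}{1-\theta}.\tag{9}$$
Both $\gamma\|Fz\|$ and $B$ are at most $\gamma g$. Hence $L\Delta\le g/4$, and $\mathbb Eg(z_0^\ell)\le5g/4$ for every $\ell$.

**Step 2: the mean update.** Let $\delta=z_n^{m-1}-z$. Let $\bar u=u_t^\ell$, where $(\ell,t)$ is uniform on $\{0,\dots,m-1\}\times\{0,\dots,n\}$ and independent of the run. Apply Proposition 5.1 conditionally to each epoch and sum:
$$\mathbb E\delta=-\gamma\,\mathbb EF\bar u+e,\qquad\|e\|\le5m\eta h^2g=5\theta\eta^2nLg.\tag{10}$$
The mean of $\eta(\ell n+t)$ is $\gamma/2$. Also $\mathbb EW_t^\ell=0$ and $W_n^\ell=0$. Thus (8) gives
$$\big\|\mathbb E(z-\bar u)-\tfrac12(b+q)\big\|\le\theta\Delta,\qquad\|\delta+q\|_{\rm rms}\le\|b\|+\theta\Delta.\tag{11}$$

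**Step 3: the descent inequality.** Use the hypothesis on $p$, the inequality $\|\bar u-p\|^2\ge r^2/2-\|z-\bar u\|^2$, and $\mu\le L$. They give
$$\begin{aligned}\langle F\bar u-Fp,z-p\rangle&=\langle F\bar u-Fp,\bar u-p\rangle+\langle Fz-Fp,z-\bar u\rangle+\langle F\bar u-Fz,z-\bar u\rangle\\&\ge\tfrac\mu2r^2+\langle Fz-Fp,z-\bar u\rangle-2L\|z-\bar u\|^2.\end{aligned}$$
The quantity to be bounded is $X:=\mathbb E\|z-p+\frac12(\delta+q)\|^2$. Expand it and use the last display, (10) and (11):
$$\begin{aligned}X&=r^2+\langle\mathbb E\delta+q,z-p\rangle+\tfrac14\mathbb E\|\delta+q\|^2\\&\le(1-\tfrac{\gamma\mu}2)r^2-\tfrac12\langle b,b+q\rangle+\theta\Delta\|b\|+2\theta\Delta^2+\|e\|r+\tfrac14(\|b\|+\theta\Delta)^2\\&\le(1-\tfrac{\gamma\mu}2)r^2-\tfrac14\|b\|^2+\tfrac12\|b\|\|q\|+\Big[\tfrac32\theta\Delta\|b\|+\big(2\theta+\tfrac{\theta^2}4\big)\Delta^2\Big]+\|e\|r.\end{aligned}$$
Both $\Delta$ and $\|b\|$ are bounded by the right side of (9). So the bracket is at most
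$$4\theta(\|b\|+\|q\|+B)^2\le\tfrac18\|b\|^2+\tfrac14\|q\|^2+\tfrac14B^2.$$
Since $\frac12\|b\|\|q\|\le\frac1{16}\|b\|^2+\|q\|^2$, we obtain
$$X\le(1-\tfrac{\gamma\mu}2)r^2-\tfrac1{16}\|b\|^2+2\|q\|^2+\tfrac14B^2+\|e\|r.$$
Finally, $g\le g(p)+Lr$ implies
$$\tfrac14B^2+\|e\|r\le\big(\tfrac14+\tfrac5{64}\big)\eta^2n\,(g(p)+Lr)^2\le\eta^2n\,(g(p)^2+L^2r^2).$$
As $\eta^2n=\gamma^2/(nm^2)$, the proof is complete. ∎

## D Convergence Bounds

### D.1 The Star-Monotone Setting: Proof of Theorem 5.3

Let $\epsilon_k=\gamma^2/(nm_k^2)$ and $\Lambda=\sum_{k<R}\epsilon_k$. Define
$$V_k=\mathbb E\|z^k-z^*\|^2+\frac{\sigma^2}{L^2}+\frac{\gamma^2}{16}\sum_{j<k}\mathbb E\|Fz^j\|^2.$$
Proposition 5.2 with $p=z^*$ and $\mu=0$ gives $V_{k+1}\le(1+\epsilon_kL^2)V_k$. Hence $V_R\le e^{L^2\Lambda}(D^2+\sigma^2/L^2)$. Subtracting $\sigma^2/L^2$ and using $e^t-1\le te^t$, we get
$$\frac1R\sum_{k<R}\mathbb E\|Fz^k\|^2\le\frac{16}{\gamma^2R}\,e^{L^2\Lambda}(D^2+\Lambda\sigma^2).\tag{12}$$

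(i) We have $(R-1)m\le K$ and $1/R\le m/K\le\Gamma_K$. If $R=1$, the claim follows from $\|Fz^0\|\le LD$. Otherwise $R\le2K/m$, so
$$L^2\Lambda\le\frac{2\gamma^2L^2K}{nm^3}\le\frac1{\nu^2}.$$
In particular $\Lambda\sigma^2\le D^2$. The right side of (12) is therefore $O(L^2D^2/R)$.

(ii) The series $\sum_k1/((k+1)\log^2(k+2))$ converges, so $L^2\Lambda=O(1)$. The right side of (12) is therefore $O((L^2D^2+\sigma^2)/R)$.

The iterate $z^R$ is not available after $K$ epochs, and $R\le K+1$. Hence
$$K<\sum_{k<R}m_k\le R+R^{3/2}n^{-1/2}\log(K+2).$$
One of the last two terms exceeds $K/2$, which gives the stated bound. ∎

### D.2 The Monotone Setting: Proof of Theorem 5.4

We first prove that, for every $S\ge0$,
$$\|F\hat z_S\|_{\rm rms}\le2^{2-S}LD.\tag{13}$$
This is clear for $S=0$, so let $S\ge1$.

**Step 1: regularized solutions.** Define $A_sz=\frac\gamma2Fz+\lambda_s(z-a_s)$. This operator is Lipschitz and strongly monotone, so it has a unique zero $p_s$. The point $p_s$ is determined before stage $s$ begins. Put $A_{-1}=\frac\gamma2F$ and $p_{-1}=z^*$.

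By the update rule for the anchor,
$$A_0z=A_{-1}z+\lambda_0(z-\hat z_0),\qquad A_sz=A_{s-1}z+\lambda_{s-1}(z-\hat z_s)\quad(s\ge1).$$
Lemma B.3 therefore gives
$$\max\{\|\hat z_s-p_s\|,\ \|p_s-p_{s-1}\|\}\le\|\hat z_s-p_{s-1}\|.\tag{14}$$
For $0\le s\le S$, define
$$e_s=\lambda_s\|\hat z_s-p_{s-1}\|_{\rm rms},\quad\Sigma_s=\sum_{j=0}^se_j,\quad Q_s=\tfrac\gamma2\|Fp_s\|_{\rm rms},\quad G_s=\|g(p_s)\|_{\rm rms}.$$
Then $e_0\le\lambda_0D$. The equations $A_sp_s=0$ imply
$$\tfrac\gamma2Fp_0=\lambda_0(\hat z_0-p_0),\qquad\tfrac\gamma2(Fp_s-Fp_{s-1})=\tfrac{\lambda_s}2\big[(p_{s-1}-p_s)+(\hat z_s-p_s)\big]\quad(s\ge1).$$
Combining these identities with (14) and the Lipschitz continuity of $g$, we get
$$Q_s\le\Sigma_s,\qquad G_s\le\sigma+L\|p_s-z^*\|_{\rm rms}\le\sigma+L\Sigma_s/\lambda_0.\tag{15}$$

**Step 2: one stage.** By (4),
$$\epsilon_s:=\frac{\gamma^2}{nm_s^2}\le\frac{\gamma^2\lambda_02^{-3s/2}}{\nu^2},\qquad\text{and so}\quad\epsilon_sL^2\le\lambda_s.\tag{16}$$
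Let $z^+$ be the result of applying (5) to $z$. Since $\lambda_s(a_s-p_s)=\frac\gamma2Fp_s$,
$$(1+\lambda_s)(z^+-p_s)=\mathsf T_{m_s}(z)-p_s+\tfrac\gamma2Fp_s.$$
Apply Proposition 5.2 conditionally on the past, with $p=p_s$ and $\mu=0$. Taking expectations and using (16) gives
$$\mathbb E\|z^+-p_s\|^2\le\frac{\mathbb E\|z-p_s\|^2+8Q_s^2+\epsilon_sG_s^2}{1+\lambda_s}.$$
We have $(1+\lambda_s)^{6/\lambda_s}\ge2^6$. Iterating over the stage therefore yields
$$\mathbb E\|\hat z_{s+1}-p_s\|^2\le\frac1{64}\mathbb E\|\hat z_s-p_s\|^2+\frac{8Q_s^2+\epsilon_sG_s^2}{\lambda_s}.$$
Take square roots, multiply by $\lambda_{s+1}=2\lambda_s$, and use (14):
$$e_{s+1}\le\tfrac14e_s+6\sqrt{\lambda_s}\,Q_s+2\sqrt{\epsilon_s\lambda_s}\,G_s.\tag{17}$$

**Step 3: summing over the stages.** We claim that $\Sigma_s\le4\lambda_0D$ for all $s\le S$. This holds for $s=0$. Suppose that it holds for some $s<S$.

For $j\le s$, (15) gives $Q_j\le4\lambda_0D$ and $G_j\le4\nu LD$. By (16),
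$$2\sqrt{\epsilon_j\lambda_j}\,G_j\le\tfrac18\,2^{-j/4}\lambda_0D.$$
Moreover,
$$\sum_{j\ge0}2^{-j/4}<7,\qquad\sum_{j<S}\sqrt{\lambda_j}\le\frac{2^{-7}}{1-2^{-1/2}}<\frac1{24}.$$
Summing (17) over $j\le s$ gives
$$\Sigma_{s+1}\le e_0+\tfrac14\Sigma_s+\lambda_0D+\lambda_0D\le4\lambda_0D.$$
This proves the claim. Since $2/\gamma=2^7L$ and $\lambda_S=2^{-13}$,
$$\|F\hat z_S\|_{\rm rms}\le\frac2\gamma Q_{S-1}+\frac{Le_S}{\lambda_S}\le2^{13}L\Sigma_S\le2^{2-S}LD,$$
which is (13).

**Step 4: counting epochs.** For an absolute constant $C$, the number of epochs used with $S$ stages is
$$\sum_{s<S}\frac{6m_s}{\lambda_s}\le\frac{12}{\lambda_0}+\frac{42\,\nu}{\sqrt n\,\lambda_0^{3/2}}\le C\Big(2^S+\frac{\nu\,2^{3S/2}}{\sqrt n}\Big).$$
By the maximality of $S$, the last expression exceeds $K$ when $S$ is replaced by $S+1$. Hence either $2^{-S}=O(1/K)$ or $2^{-S}=O((\nu^2/(nK^2))^{1/3})$. In both cases $2^{-S}=O(\Gamma_K)$, and (13) completes the proof. ∎

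### D.3 The Strongly Monotone Setting: Proof of Corollary 5.5

The condition $nm^2\ge\kappa$ implies $\gamma^2L^2/(nm^2)\le\gamma\mu/4$. Proposition 5.2 with $p=z^*$ then gives
$$\mathbb E\|z^{k+1}-z^*\|^2\le\Big(1-\frac{\gamma\mu}4\Big)\mathbb E\|z^k-z^*\|^2+\frac{\gamma^2\sigma^2}{nm^2}.$$
Unroll this recursion and substitute $\gamma=1/(64L)$. ∎

## E Proof of Lower Bounds

Rescaling the variables and the objective changes $L$ and $D$ to any positive values. It preserves $\nu$, the products $\alpha L$ and $\beta L$, and the ratio $\|Fz\|/(LD)$. So it suffices to treat one convenient pair $(L,D)$ in each proof.

### E.1 Proof of Theorem 4.1

Identify $(x,y)$ with $z=x+\mathrm iy\in\mathbb C$. Fix a smooth, compactly supported function $\chi$ that equals $1$ on a neighbourhood of $\{|z|\le3\}$. Let $\epsilon=K^{-1/6}/4$ and $(c_1,c_2,c_3)=(2,-1,-1)$, and define
$$f_j=\epsilon xy+\tfrac12c_j\chi(z)(x^2-y^2).$$
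Then $Fz=-\mathrm i\epsilon z$ everywhere, and $F_jz=(c_j-\mathrm i\epsilon)z$ for $|z|\le3$. Take $z^0=1$, so that $D=1$.

The Lipschitz constants of $F_j$ and of its Jacobian are bounded by absolute constants, and so is $\sup_z\|F_jz-Fz\|$. Take $L$ to be a sufficiently large absolute constant. Then every admissible stepsize $\eta\le1/L$ is as small as required below.

Since $F_j0=0$, all points of an epoch started at $z$, including its output, lie within $|z|/2$ of $z$. If $|z|\ge2$, the output therefore has modulus at least $1$. If $|z|\le2$, the epoch stays in the linear region and multiplies $z$ by $(1+e^{2\omega})/2$, where
$$\omega=\sum_{j=1}^3\log\big(1-\zeta_j+\tfrac12\zeta_j^2\big),\qquad\zeta_j=\eta(c_j-\mathrm i\epsilon).$$
We have $\log(1-\zeta+\zeta^2/2)=-\zeta+\zeta^3/6+O(|\zeta|^4)$. Since $\sum_jc_j=0$ and $\sum_jc_j^3=6$,
$$\operatorname{Re}\omega=\eta^3+O(\eta^4),\qquad\operatorname{Im}\omega=3\eta\epsilon+O(\eta^3).$$
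Now $|\cosh\omega|\ge|\cos\operatorname{Im}\omega|$, and $\cos t\ge e^{-t^2}$ for $|t|\le1$. Hence
$$\log\Big|\frac{1+e^{2\omega}}2\Big|\ge\operatorname{Re}\omega-(\operatorname{Im}\omega)^2\ge\tfrac12\eta^3-18\eta^2\epsilon^2\ge-3456\,\epsilon^6\ge-\frac1K.$$
The third inequality follows by minimizing over $\eta\ge0$; the minimum is at $\eta=24\epsilon^2$.

By induction, $|z^k|\ge e^{-k/K}$. Thus $\|Fz^k\|^2\ge e^{-2}K^{-1/3}/16$ for all $k\le K$. ∎

### E.2 Proof of Theorem 5.7

In the instance below, the solution lies at the end of a gently sloping valley. Any pass scatters its query points across the valley, and this scattering pushes the iterate back up the slope.

#### E.2.1 The Instance

Take $L=100$ and $D=4$, so that $\sigma=400(\nu-1)$. The objective will not depend on the maximization variable, which we drop. Write $z=(x,v)\in\mathbb R\times\mathbb R^n$ and take $z^0=(4,0)$. Let
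$$H(z)=\begin{cases}\|z\|^2-\frac13\|z\|^3,&\|z\|\le1,\\ \|z\|-\frac13,&\|z\|\ge1.\end{cases}$$
This function is convex and $2$-smooth, and its Hessian is $O(1)$-Lipschitz.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $|\chi'|,|\chi''|\le10$. Set
$$c_0=10^{-7},\qquad\epsilon=\frac{c_0}{500}\min\{1,\Gamma_K\},$$
and define
$$f=H-(1-\epsilon)x,\qquad q_i=(\nu-1)v_i+\chi(x)\sin v_i,\qquad f_i=f+q_i-\frac1n\sum_jq_j.$$
The Hessian of each $q_i$ has norm at most $20$, so each $F_i$ is $42$-Lipschitz. The Hessians of the $f_i$ are $O(1)$-Lipschitz, and $\|F_iz-Fz\|=O(\nu)$ everywhere.

The point $z^*=(1-\sqrt\epsilon,0)$ is a zero of $F$. It satisfies $\|z^0-z^*\|\le4$ and $g(z^*)\le\nu-1\le\sigma$. Since $\|\nabla H\|=1$ outside the unit ball,
$$\|Fz\|\ge\epsilon\qquad\text{whenever }\|z\|\ge1.\tag{18}$$
On the half-space $x\ge2$, the coordinates of $F_iz$ are
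$$(F_iz)_x=\epsilon-\Big(1-\frac x{\|z\|}\Big)\in[-1,1],\qquad(F_iz)_{v_j}=\psi_z(v_j)+\mathbf 1\{i=j\}(\nu-1+\cos v_j).\tag{19}$$
Here $\psi_z(t):=t/\|z\|-(\nu-1+\cos t)/n$, which is $1$-Lipschitz in $t$.

#### E.2.2 Progress over a Block of Steps

**Lemma E.1.** Consider $\ell\ge4$ consecutive steps of a pass with $\beta\ell\le1/10$. Suppose that they move the first coordinate from $x_0\ge3$ to $x_\ell$. Then
$$\min\{x_\ell,4\}\ge\min\{x_0,4\}-\beta\ell\,\big[\epsilon-c_0\min\{1,\ell\beta^2\nu^2\}\big]_+.$$

*Proof.* Recall that $\alpha_i\le1/100$. By (19) and induction, the first coordinates of all $z_i$ and $w_i$ in the block stay within $0.11$ of $x_0$. This settles the case $x_0\ge5$. In the remaining case, all these coordinates lie in $[2,6]$.

Relabel the components, together with the coordinates of $v$, so that step $i$ of the block uses component $i$. Let $v^i$ and $\tilde v^i$ be the $v$-parts of $z_i$ and $w_i$. Put $k=\lfloor\ell/4\rfloor\ge\ell/7$.

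Fix $j$ with $k<j\le2k$, and let $j'=j+2k$. Define
$$d_i=v_j^i-v_{j'}^i,\qquad\tilde d_i=\tilde v_j^i-\tilde v_{j'}^i.$$
For $i\le3k$ with $i\ne j$, step $i$ uses neither $j$ nor $j'$. So (19) gives
$$|\tilde d_i-d_{i-1}|\le\tfrac1{100}|d_{i-1}|,\qquad|d_i-d_{i-1}|\le\beta|\tilde d_i|\le2\beta|d_{i-1}|.$$
Since $(1+2\beta)^{-\ell}\ge(1-2\beta)^\ell\ge0.8$, it follows that
$$|\tilde d_i|\ge\tfrac12|d_{j-1}|\quad(1\le i\le k),\qquad|\tilde d_i|\ge\tfrac12|d_j|\quad(2k<i\le3k).$$
If $\|\tilde v^j\|\le1/4$, then (19) at step $j$ gives
$$d_{j-1}-d_j\ge\beta\Big(\nu-1+\cos\tfrac14-\tfrac{\sqrt2}4\Big)\ge\frac{\beta\nu}2.$$
In that case $\max\{|d_{j-1}|,|d_j|\}\ge\beta\nu/4$. Hence each of the $k$ indices $j$ satisfies at least one of the following:

(a) $\|\tilde v^j\|>1/4$;

(b) $|\tilde v_j^i-\tilde v_{j'}^i|\ge\beta\nu/8$ for all $1\le i\le k$;

(c) $|\tilde v_j^i-\tilde v_{j'}^i|\ge\beta\nu/8$ for all $2k<i\le3k$.

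One alternative holds for at least $k/3$ indices. If it is (a), then at least $k/3$ steps have $\|\tilde v^i\|^2\ge1/16$. If it is (b) or (c), then $k$ steps have $\|\tilde v^i\|^2\ge\frac k3\cdot\frac{\beta^2\nu^2}{128}$, because the pairs $\{j,j'\}$ are disjoint. In every case, at least $\ell/21$ steps satisfy
$$\|\tilde v^i\|^2\ge\frac{\min\{1,\ell\beta^2\nu^2\}}{2688}.$$

For $x\in[2,6]$ we have
$$1-\frac x{\|z\|}=\frac{\|v\|^2}{\|z\|(\|z\|+x)}\ge\frac{\min\{1,\|v\|^2\}}{100}.$$
Indeed, the denominator is at most $74$ when $\|v\|\le1$, and the left side increases with $\|v\|$. Since $21\cdot2688\cdot100<1/c_0$, summing (19) over the block gives
$$x_0-x_\ell=\beta\sum_{i=1}^\ell(F_iw_i)_x\le\beta\ell\big(\epsilon-c_0\min\{1,\ell\beta^2\nu^2\}\big).$$
This implies the claim. ∎

#### E.2.3 Completing the Proof

We show that a pass starting at $x\ge3$ decreases $\min\{x,4\}$ by at most $1/K$.

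**Case 1: $\beta n\le1/10$.** Apply Lemma E.1 with $\ell=n$. The decrease is at most $\beta n\epsilon$. Since $\epsilon\le c_0$, it can be positive only if $c_0n\beta^2\nu^2<\epsilon$. The decrease is therefore at most
$$\min\Big\{\frac\epsilon{10},\ \frac{\epsilon^{3/2}\sqrt n}{\nu\sqrt{c_0}}\Big\}.$$
By definition, $\epsilon\le\frac{c_0}{250}\max\{1/K,(\nu^2/(nK^2))^{1/3}\}$. If the maximum is $1/K$, the first entry of the minimum is at most $1/K$. Otherwise the second entry is.

**Case 2: $\beta n>1/10$.** Here $\beta>1/(nL)$, so the hypotheses give $K\ge n/\nu^2$. Consequently $\Gamma_K\le2\nu^2/n$.

Let $\ell_0=\lfloor1/(20\beta)\rfloor$. Since $\beta\le1/100$ and $\beta n>1/10$, we have $5\le\ell_0\le n$ and $\beta\ell_0\ge1/25$. Divide the pass into blocks with lengths $\ell\in[\ell_0,2\ell_0]$. Every block satisfies $\beta\ell\le1/10$ and
$$c_0\min\{1,\ell\beta^2\nu^2\}\ge c_0\min\Big\{1,\frac{\nu^2}{250n}\Big\}\ge\epsilon.$$
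By Lemma E.1, no block decreases $\min\{x,4\}$.

Half-spaces are convex, so induction gives $\mathcal H_k\subset\{x\ge4-k/K\}$ for all $k\le K$. The output thus has first coordinate at least $3$. By (18),
$$\|F\hat z\|\ge\epsilon=\Omega\big(LD\min\{1,\Gamma_K\}\big).\qquad∎$$
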